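\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Optimal Contraction Rate of Continuous Time Primal-Dual Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known contraction rates for the Primal-Dual (PD) dynamics are lower bounds that come from quadratic metrics and deteriorate with the largest curvature of the objective. We determine the best rate over all norms, for every strongly convex and possibly time-varying objective, when the dual gain is below an explicit threshold. This rate solves a scalar equation involving the convex hull of the Hessians. The formula follows from a contraction criterion that holds at every gain, needs no upper bound on the Hessian, and is sharp in its parameters. On a soft-max problem, the optimal rate exceeds that of every constant quadratic metric by a factor proportional to the dimension. We also find the sharp observer rate needed to track a moving optimum with estimated dual variables.
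\end{abstract}

\begin{IEEEkeywords}
Primal-dual dynamics, strict contraction, non-Euclidean norms, time-varying optimization, robustness
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{etworked} systems often optimize while they operate, with data that drift and measurements that lag. The PD algorithm of Arrow, Hurwicz, and Uzawa \cite{AHU} is a standard model of such systems. Nguyen, Vu, Turitsyn, and Slotine \cite{NVTS} showed that it is strictly contracting in a skewed Euclidean metric, and deduced error bounds for moving optima and imperfect observers. These bounds are only as good as the contraction rate used in them, which raises the question of the best rate for a given problem.

\subsection{The PD algorithm and its dual curvature}
For the minimization of $g(x,t)$ over $x\in\R^n$ subject to $Ex=q(t)\in\R^p$, the PD dynamics in the state $z=(x,\nu)$ reads
\begin{equation}\label{eq:PD}
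\dot x=-\partial_xg-E^T\nu,\qquad \dot\nu=Ex-q .
\end{equation}
We assume that $\partial_xg$, $\partial_{xx}g$ and $q$ are continuous, and that $\partial_{xx}g\succeq mI$ with $m>0$. Let $\sigma=\|E\|_2$ and $\sigma_{\min}^2=\lambda_{\min}(EE^T)$. Let $\cH$ be the closed convex hull of all the Hessians $\partial_{xx}g(x,t)$. This set may be unbounded. Our results are expressed through the \emph{dual curvature}
\begin{equation}\label{eq:lambda}
\lambda(b)=\inf_{H\in\cH}\lambda_{\min}\big(E(H-bI)^{-1}E^T\big),\quad 0\le b<m,\qquad \lambda_0=\lambda(0).
\end{equation}
Diagonalizing $H$ shows that $\lambda(b)$ is nondecreasing and $(m-b)\lambda(b)$ is nonincreasing. Hence $\lambda$ is continuous, and
\begin{equation}\label{eq:mono}
(m-b)\lambda(b)\le m\lambda_0\le\sigma^2 .
\end{equation}

Because of the convex hull, $\lambda_0$ is not the strong concavity constant of the dual function. For instance, take $E=(\sigma,0)$ and $H_\pm=mI+L(1,\pm1)^T(1,\pm1)$. Both matrices satisfy $EH^{-1}E^T\ge\sigma^2/(2m)$, whereas their mean gives only $\sigma^2/(m+L)$.

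\subsection{Contributions}
In Section \ref{sec:contr} we prove a sharp criterion for contraction at a prescribed rate (Theorem \ref{th:main}). Its main consequence, Theorem \ref{th:exact}, is that whenever $0<\lambda_0\sigma^2<m^3/16$, the best rate $\beta^\star$ over all norms is given exactly by
\[
\lambda(\beta^\star)=\beta^\star .
\]
This identity holds for each individual objective. Section \ref{sec:app} treats tracking and imperfect observers. Section \ref{sec:ex} shows that constant quadratic metrics can miss $\beta^\star$ by a factor of order $n$.

Earlier rates assume $\partial_{xx}g\preceq LI$. Besides \cite[Lemma 1]{NVTS}, they include those of Qu and Li \cite{QL} and of Cisneros-Velarde, Jafarpour, and Bullo \cite{CJB}. Davydov et al.\ \cite{DCGRB} and Gokhale et al.\ \cite{GDB} sharpened these to
\begin{equation}\label{eq:known}
\tfrac14\min\{\sigma_{\min}^2/L,\ m\sigma_{\min}^2/\sigma^2\}.
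\end{equation}
The paper \cite{GDB} also refines the constants and leaves better bounds for specific cases as an open problem. Ozaslan and Jovanovi\'c \cite{OJ} give tight worst-case convergence estimates for the autonomous flow. Recent work treats PID variants \cite{SPPID} and optimal quadratic metrics for weighted gradient flows \cite{ACDH}.

No bound for \eqref{eq:PD} in terms of $m$, $L$ and $E$ alone can exceed $\min\{m/2,\,2\sigma_{\min}^2/L\}$, as the constant Hessians $mI$ and $LI$ show. We recover that order at every gain (Theorem \ref{th:fast}), and exceed it by an unbounded factor in Section \ref{sec:ex}.

Two results on switched systems are also related. Gurvits and Olshevsky \cite{GO} use a qualitative convex-hull test for the stability of certain dissipative switched block systems. Chitour et al.\ \cite{CHMS} bound Lyapunov exponents in the limit of infinite time-scale separation. Our formula is exact at finite separation.

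\section{Strict contraction of PD dynamics}\label{sec:contr}
We write $|\cdot|$ for the Euclidean norm and $u\cdot v=u^Tv$. A signal $H(\cdot)$ is \emph{admissible} if it is measurable, locally bounded, and takes values in $\cH$. By averaging the Hessian along a segment, one sees that the difference of two solutions of \eqref{eq:PD} obeys
\begin{equation}\label{eq:lin}
\dot z=A_{H(t)}z,\qquad A_H=\begin{bmatrix}-H&-E^T\\E&0\end{bmatrix},
\end{equation}
with an admissible $H(\cdot)$.

The system is \emph{$\beta$-contracting} in a norm $\|\cdot\|$ if $e^{\beta t}\|z_1(t)-z_2(t)\|$ is nonincreasing for any two solutions. Equivalently, the associated matrix measure satisfies $\mu(A_H)\le-\beta$ at every Hessian \cite{LS,Bullo}. Since $\mu$ is convex and continuous, this inequality extends to all $H\in\cH$. If moreover $|z|\le\|z\|\le C|z|$, we call the system \emph{$(\beta,C)$-contracting}. In that case the transition matrices of \eqref{eq:lin} satisfy $\|\Phi(t,s)\|_2\le Ce^{-\beta(t-s)}$ for $t\ge s$. We denote by $\beta^\star$ the supremum of the rates over all norms.

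\begin{lemma}\label{le:upper}
If $0<\beta<m$ and $\lambda(\beta)<\beta$, then $\beta^\star<\beta$.
\end{lemma}
\begin{proof}
Choose $H\in\cH$ with $\lambda_{\min}(E(H-\beta I)^{-1}E^T)<\beta$. By the intermediate value theorem, there are $b\in[0,\beta)$ and $\nu\ne0$ with $E(H-bI)^{-1}E^T\nu=b\nu$. Then $(-(H-bI)^{-1}E^T\nu,\nu)$ is an eigenvector of $A_H$ with eigenvalue $-b$. Thus $\mu(A_H)\ge-b$ in every norm.
\end{proof}

\subsection{Averaging the Hessian}
For a candidate rate $0<\beta<m/2$, we use throughout the abbreviations
\[
a=m-\beta,\qquad d=m-2\beta .
\]
Put $K=H-mI\succeq0$ and $Z=(X,V)=e^{\beta t}z$. Then \eqref{eq:lin} becomes
\begin{equation}\label{eq:scaled}
\dot X=-aX-W-E^TV,\qquad \dot V=\beta V+EX,\qquad W=KX .
\end{equation}
Contraction at rate $\beta$ amounts to uniform boundedness of \eqref{eq:scaled}. It is enough to bound one block of the transition matrix.

\begin{lemma}\label{le:norm}
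Let $c\ge1$. Suppose that for every admissible $H(\cdot)$, every solution of \eqref{eq:scaled} with $X(0)=0$ satisfies $|V(t)|\le c|V(0)|$ for $t\ge0$. Then \eqref{eq:PD} is $(\beta,mc/a)$-contracting.
\end{lemma}
\begin{proof}
Every solution satisfies $\frac{d}{dt}|Z|^2\le-2a|Z|^2+2m|V|^2$, so
\begin{equation}\label{eq:energy}
|Z(t)|^2\le\max\Big\{|Z(0)|^2,\ \frac ma\max_{[0,t]}|V|^2\Big\}.
\end{equation}
Let $\Psi_H(t)$ be the transition matrix of \eqref{eq:scaled} from $0$ to $t$. By \eqref{eq:energy}, its second block column has norm at most $c\sqrt{m/a}$.

With $\Sigma=\mathrm{diag}(I,-I)$ we have $A_H^T=\Sigma A_H\Sigma$. Therefore $\Psi_H(t)^T=\Sigma\Psi_{H'}(t)\Sigma$, where $H'(s)=H(t-s)$ on $[0,t]$. So the second block row obeys the same bound, that is, $|V(t)|\le c\sqrt{m/a}\,|Z(0)|$ for all solutions. Applying \eqref{eq:energy} again gives $\|\Psi_H(t)\|_2\le mc/a$.

As in the classical construction of \cite{MP}, define $\|z\|=\sup|\Psi_H(t)z|$, with the supremum over $t\ge0$ and admissible $H(\cdot)$. This is a norm between $|z|$ and $(mc/a)|z|$. It is nonincreasing along \eqref{eq:scaled}, because admissible signals can be concatenated.
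\end{proof}

To bring in the dual curvature, we pass the signals through a low-pass filter. For $\Omega>0$ let
\[
\overline f(t)=\int_0^te^{-\Omega(t-s)}f(s)\,ds,\qquad Y=\overline V,\qquad D=\overline{X\cdot W}\ge0 .
\]
Along \eqref{eq:scaled} we then have
\begin{equation}\label{eq:base}
\frac{d}{dt}\Big(D+\frac12|Z|^2\Big)=-\Omega D-a|X|^2+\beta|V|^2 .
\end{equation}
Call $t$ a \emph{record time} if $|V(t)|=\max_{[0,t]}|V|$. At such a time $\Omega|Y|\le|V|$. It suffices to check the hypothesis of Lemma \ref{le:norm} at record times.

The next inequality is the key step. It is of Jensen type, and it plays the role of a dynamic multiplier in the sense of \cite{ZF,MR}.

\begin{lemma}\label{le:avg}
Let $k>0$, and suppose that $E(H-mI+kI)^{-1}E^T\succeq\Lambda$ for all $H\in\cH$. Then at every time, and for all $\eta\in\R^p$,
\begin{equation}\label{eq:avg}
\eta^T\Lambda\eta\le\frac D\Omega+\frac1k\,|E^T\eta+\overline W|^2 .
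\end{equation}
\end{lemma}
\begin{proof}
The matrix $\hat K=\Omega\overline K(t)+e^{-\Omega t}K(0)$ is an average of values of $K$, so $\hat K+mI\in\cH$. For $y=(\hat K+kI)^{-1}E^T\eta$, the hypothesis and $\hat K\succeq\Omega\overline K$ give
\begin{align*}
\eta^T\Lambda\eta&\le2y\cdot E^T\eta-y^T(\hat K+kI)y\\
&\le\big[2y\cdot(E^T\eta+\overline W)-k|y|^2\big]+\big[-2y\cdot\overline W-\Omega\,y^T\overline Ky\big].
\end{align*}
The first bracket is at most $|E^T\eta+\overline W|^2/k$. Holding $y$ fixed and filtering the nonnegative signal $(X+\Omega y)^TK(X+\Omega y)$ gives $D+2\Omega\,y\cdot\overline W+\Omega^2y^T\overline Ky\ge0$. Hence the second bracket is at most $D/\Omega$.
\end{proof}

\subsection{The optimal contraction rate}
We can now decide when $m$, $\sigma$ and a lower bound $\ell$ on the dual curvature guarantee the rate $\beta$. Write $u_+=\max\{u,0\}$.

\begin{theorem}\label{th:main}
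Let $0<\beta<m/2$ and $\beta\le\ell\le\sigma^2/a$. Put $\gamma=\sigma^2/a-\ell$, and consider the condition
\begin{equation}\label{eq:crit}
(\beta\gamma-d^2)_+^2\le4ad\,(\ell-\beta)(\gamma+d).
\end{equation}
\begin{enumerate}
\item If \eqref{eq:crit} holds and $\lambda(\beta)\ge\ell$, then \eqref{eq:PD} is $(\beta,C_\beta)$-contracting, where $C_\beta=(m/d)\sqrt{m/a}$.
\item If \eqref{eq:crit} fails, there is a problem with $n=4$, $p=2$, the same $m$ and $\sigma$, and $\lambda(\beta)\ge\ell$, in which the distance between two solutions is a positive multiple of $e^{-\beta't}$ with $\beta'<\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=\ell-\beta\ge0$.

\emph{Part 1: a nonincreasing functional.} Take $\Omega=a$ and a solution of \eqref{eq:scaled} with $X(0)=0$. Integrating the first equation gives $\overline W=-X-E^TY$. The variable $U=\dot Y=V-aY$ satisfies $\dot U=EX+a\beta Y-dU$. For constants $c_1,c_2,c_3$ chosen below, let
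\[
S=D+\tfrac12|Z|^2+c_1|U|^2+2c_2\,U\cdot Y+c_3|Y|^2,\qquad P=c_1U+c_2Y .
\]
By \eqref{eq:base},
\begin{align*}
\dot S={}&-aD-a|X|^2+2P\cdot EX\\
&+\beta|U+aY|^2+2P\cdot(a\beta Y-dU)+2c_2|U|^2+2c_3\,U\cdot Y .
\end{align*}
Apply Lemma \ref{le:avg} with $k=a$, $\Lambda=\ell I$ and $\eta=Y+P/a$. Since $E^T\eta+\overline W=E^TP/a-X$, it yields
\[
-aD-a|X|^2+2P\cdot EX\le\frac{\sigma^2}{a}|P|^2-\ell\,|aY+P|^2 .
\]
Substituting and collecting terms, we obtain
\begin{align}
\dot S\le{}&(\gamma c_1^2-2dc_1+\beta+2c_2)|U|^2+\big(\gamma c_2^2-a\delta(a+2c_2)\big)|Y|^2\nonumber\\
&+2\big(c_2(\gamma c_1-d)-a\delta c_1+a\beta+c_3\big)\,U\cdot Y .\label{eq:Sdot}
\end{align}
Choose $c_3=a(\delta c_1-\beta)$ and
\[
(c_1,c_2)=\begin{cases}(\beta/d,\ 0)&\text{if }\beta\gamma\le d^2,\\
\big(d/\gamma,\ -(\beta\gamma-d^2)/(2\gamma)\big)&\text{if }\beta\gamma>d^2 .\end{cases}
\]
The cross term in \eqref{eq:Sdot} vanishes in both cases. In the first case, the other two coefficients are $\beta(\beta\gamma/d^2-1)\le0$ and $-a^2\delta\le0$. In the second case, they are $0$ and $[(\beta\gamma-d^2)^2-4ad\delta(\gamma+d)]/(4\gamma)$, which is nonpositive by \eqref{eq:crit}. Thus $\dot S\le0$.

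In both cases $0<c_1\le\beta/d$, $-\beta/2\le c_2\le0$ and $c_3\ge-a\beta$. In particular,
\[
2S(t)\le2S(0)=(1+2c_1)|V(0)|^2\le\frac md|V(0)|^2 .
\]

\emph{Part 1: a lower bound at record times.} Lemma \ref{le:avg} with $\eta=Y$ gives $D+|X|^2\ge a\beta|Y|^2$. Hence
\[
2S\ge|V|^2+4c_2\,U\cdot Y-a\beta|Y|^2 .
\]
The right side is affine in $c_2$. For $c_2=0$, it is at least $(1-\beta/a)|V|^2$ at a record time. For $c_2=-\beta/2$, it equals $(1-\beta/a)|V|^2+(\beta/a)|U|^2$. So $2S\ge(d/a)|V|^2$ at record times. Lemma \ref{le:norm} applies with $c=\sqrt{am}/d$ and gives the constant $C_\beta$.

\emph{Part 2.} We use a rotating perturbation, as in the theory of the complex stability radius \cite{HP}. Let $G=s+m+\sigma^2/s$. For $s=-\beta+i\omega$,
\[
|s|^2\,\mathrm{Re}\,G=a|s|^2-\beta\sigma^2,\qquad |sG|^2=(|s|^2-\sigma^2)^2+d\,(m|s|^2-2\beta\sigma^2).
\]
Together with $\sigma^2=a(\gamma+\ell)$, these identities give
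\begin{equation}\label{eq:freq}
\ell\,|G|^2\,\mathrm{Re}(s+m)+\gamma|s+m|^2\,\mathrm{Re}\,G
=\frac{\sigma^2}{|s|^2}\Big[\omega^4-(\beta\gamma-d^2+2a\delta)\,\omega^2+a^2\delta(\gamma+\delta)\Big].
\end{equation}
The bracket is a quadratic in $\omega^2$ with discriminant $(\beta\gamma-d^2)^2-4ad\delta(\gamma+d)$. If \eqref{eq:crit} fails, this discriminant and $\beta\gamma-d^2$ are both positive, so the bracket is negative for some $\omega>0$. By continuity, the left side of \eqref{eq:freq} is also negative at some $s=-\beta'+i\omega$ with $0<\beta'<\beta$. Fix this $s$.

Then $\mathrm{Re}\,G<0$. Taking $\rho>0$ with $\rho^2$ slightly below $-\mathrm{Re}\,G/\mathrm{Re}(s+m)$, we get
\begin{equation}\label{eq:rho}
\Delta:=-\mathrm{Re}\,G-\rho^2\,\mathrm{Re}(s+m)>0,\qquad \gamma|s+m|^2\rho^2\ge\ell|G|^2 .
\end{equation}
Identify $\R^4$ with $\mathbb C^2$ and $\R^2$ with $\mathbb C$, and let $Ex=\sigma x_1$. Put $x_0=(1,\rho)$ and $w=-(G,(s+m)\rho)$, so that $\mathrm{Re}(w^*x_0)=\Delta$. Define the real symmetric operator
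\[
K(t)y=\Delta^{-1}\,\mathrm{Re}\big(e^{-i\omega t}w^*y\big)\,e^{i\omega t}w .
\]
Take $g=\frac12x^T(mI+K(t))x$ and $q=0$. Since $K(t)e^{st}x_0=e^{st}w$, both $0$ and $e^{st}(x_0,\sigma/s)$ solve \eqref{eq:PD}.

Finally, $0\preceq K(t)\preceq ww^*/\Delta$, and these bounds pass to the closed convex hull. The Sherman--Morrison formula and \eqref{eq:rho} give
\[
\lambda(\beta)\ge\sigma^2\big[(aI+ww^*/\Delta)^{-1}\big]_{11}
=(\gamma+\ell)\,\frac{a\Delta+|s+m|^2\rho^2}{a\Delta+|s+m|^2\rho^2+|G|^2}\ge\ell .\qedhere
\]
\end{proof}

Condition \eqref{eq:crit} can hold with $\ell=\beta$. The lower bound then meets the upper bound of Lemma \ref{le:upper}.

\begin{theorem}\label{th:exact}
Suppose that $0<\lambda_0\sigma^2<m^3/16$. Then $\lambda(\beta)=\beta$ has exactly one root in $(0,m/2)$, this root equals $\beta^\star$, and \eqref{eq:PD} is $(\beta^\star,C_{\beta^\star})$-contracting. The same conclusions hold whenever there is a root $\beta\in(0,m/2)$ with $\beta\sigma^2\le a(d^2+\beta^2)$.
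\end{theorem}
\begin{proof}
The function $\varphi(b)=(m-b)\lambda(b)-b(m-b)$ is continuous and strictly decreasing on $[0,m/2]$. So a root $\beta$ is unique, and $\lambda(b)<b$ for $\beta<b<m/2$. Lemma \ref{le:upper} gives $\beta^\star\le\beta$. For $\ell=\beta$, the inequality $\beta\sigma^2\le a(d^2+\beta^2)$ says that $\beta\gamma\le d^2$. Theorem \ref{th:main} then shows that the rate $\beta$ is attained. This proves the last statement.

Now let $0<\lambda_0\sigma^2<m^3/16$. By \eqref{eq:mono} we have $\lambda_0<m/4$, so $\varphi(0)>0>\varphi(m/2)$ and a root $\beta$ exists. Again by \eqref{eq:mono}, $a\beta\sigma^2\le m\lambda_0\sigma^2<m^4/16$. Since $a\ge m/2$,
\[
a^2(d^2+\beta^2)=a^2d^2+\frac{(m^2-d^2)^2}{16}\ge\frac{m^4}{16}.
\]
Hence $\beta\sigma^2\le a(d^2+\beta^2)$.
\end{proof}

A gain $\epsilon$ in the dual equation is equivalent, after rescaling $\nu$, to replacing $E$ by $\sqrt\epsilon E$. Thus Theorem \ref{th:exact} applies to every problem with $\lambda_0>0$ for all gains $\epsilon<m^{3/2}/(4\sigma\sqrt{\lambda_0})$. The constant $C_\beta$ depends only on $\beta/m$, and tends to $1$ as $\beta/m\to0$.

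The theorem improves \eqref{eq:known} even when $\cH=\{H:mI\preceq H\preceq LI\}$. There it gives $\beta^\star=\frac12\big(L-\sqrt{L^2-4\sigma_{\min}^2}\big)$, which is more than four times \eqref{eq:known}. At arbitrary gain we have the following.

\begin{corollary}\label{co:iff}
The system \eqref{eq:PD} is strictly contracting in some norm if and only if $\lambda_0>0$. In that case it is $(\beta,4)$-contracting with
\[
\frac1\beta=\frac1{\lambda_0}+\frac{3\sigma}{\sqrt{m^3\lambda_0}} .
\]
\end{corollary}
\begin{proof}
If $\lambda_0=0$, then $\lambda\equiv0$ by \eqref{eq:mono}, and Lemma \ref{le:upper} excludes every positive rate. Otherwise let $\ell=\lambda_0\le\lambda(\beta)$ and $\theta=\sigma/\sqrt{m^3\lambda_0}\ge1/m$. Then $\beta\theta<1/3$, $\beta<m/3$ and $\ell-\beta=3\theta\beta\ell$. Consequently
\[
\beta^2\gamma\le\frac{\beta^2\theta^2m^3\ell}{a}\le\frac{m^3(\ell-\beta)}{9a}\le4ad(\ell-\beta),
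\]
which implies \eqref{eq:crit}. Also $C_\beta\le3\sqrt{3/2}<4$.
\end{proof}

\subsection{Fast dual dynamics}
Part 2 of Theorem \ref{th:main} shows that a large $\sigma$ can slow the system down at fixed dual curvature. Further information on $\cH$ can rule this out, and a faster filter makes use of it.

\begin{theorem}\label{th:fast}
Let $0<\beta\le m/4$ and $k\ge2m$. If
\[
E(H-mI+kI)^{-1}E^T\succeq\Lambda:=\beta I+\frac{\beta^2}{a^2k}EE^T\qquad\text{for all }H\in\cH,
\]
then \eqref{eq:PD} is $(\beta,4)$-contracting. In particular, if $\partial_{xx}g\preceq LI$ and $\sigma_{\min}>0$, one can take $\beta=\min\{\sigma_{\min}^2/(3L),\,m/4\}$.
\end{theorem}
\begin{proof}
Take $\Omega=\sqrt{ak/2}\ge a$ and $X(0)=0$. Filtering the first equation of \eqref{eq:scaled} gives $R:=-\overline W-E^TY=X-(\Omega-a)\overline X$. Direct differentiation shows that
\begin{align*}
(\Omega-a)\frac d{dt}|\overline X|^2&\le|X|^2-|R|^2,\\
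\frac d{dt}\Big(V\cdot Y+\frac{\Omega-\beta}2|Y|^2\Big)&=|V|^2+X\cdot E^TY-\Omega(\Omega-\beta)|Y|^2 .
\end{align*}
Define
\[
S=D+\frac12|Z|^2+\frac a2(\Omega-a)|\overline X|^2-\beta\Big(V\cdot Y+\frac{\Omega-\beta}2|Y|^2\Big).
\]
Lemma \ref{le:avg} with $\eta=Y$ gives $\Omega D+\frac a2|R|^2\ge\Omega^2Y^T\Lambda Y$. Together with \eqref{eq:base}, this yields
\[
\dot S\le-\Omega^2Y^T\Lambda Y-\frac a2|X|^2-\beta X\cdot E^TY+\beta\Omega^2|Y|^2=-\frac1{2a}|aX+\beta E^TY|^2\le0 .
\]
Put $\tau=\beta/\Omega\le1/3$. At a record time, $|V(0)|^2\ge2S\ge(1-3\tau+\tau^2)|V|^2\ge|V|^2/9$. So Lemma \ref{le:norm} applies with $c=3$, and $3m/a\le4$.

For the last statement take $k=L+m$. The left side of the hypothesis is then at least $EE^T/(2L)$, while $\Lambda\preceq(\frac13+\frac19)EE^T/L$.
\end{proof}

\section{Applications}\label{sec:app}
In this section the system is $(\beta,C)$-contracting with $0<\beta<m/2$. We assume that the instantaneous optimum $z^\star(t)$ is continuously differentiable with $|\dot z^\star|\le v$. The error $\tilde z=z-z^\star$ obeys \eqref{eq:lin} with the input $-\dot z^\star$, so
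\[
\limsup_{t\to\infty}|\tilde z|\le Cv/\beta .
\]
This is the tracking bound of \cite[Corollary 2.1]{NVTS}. Under Theorem \ref{th:exact} it holds with the optimal rate, and with an explicit constant in the Euclidean norm.

\subsection{Robustness to estimated dual variables}
Suppose that some dual variables $\nu_{\rm u}$, corresponding to rows $E_{\rm u}$ of $E$, enter the primal equation through an estimate $\nu_{\rm u}+\varepsilon$:
\begin{equation}\label{eq:obs}
\dot x=-\partial_xg-E^T\nu-E_{\rm u}^T\varepsilon,\qquad \dot\nu=Ex-q,\qquad \frac d{dt}|\varepsilon|\le-\hat\beta|\varepsilon|+|\dot\nu_{\rm u}| .
\end{equation}
Here $\varepsilon$ is locally absolutely continuous, and the inequality holds almost everywhere. It is satisfied by any unbiased observer with Euclidean contraction rate $\hat\beta$, such as the first-order turbine lag considered in \cite{NVTS}.

Theorem 5 of \cite{NVTS} requires $\hat\beta>\xi+\eta\xi/\beta$, where $\xi$ and $\eta$ are Lipschitz constants of the vector field. That requirement grows with $L$ and with $1/\beta$. For estimated dual variables, the sharp threshold involves neither. Its form reflects the $L_2$ gain of the primal variables, studied in \cite{SP}.

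\begin{theorem}\label{th:obs}
Let $\hat\beta>\|E_{\rm u}\|_2^2/m$, and put $r=\|E_{\rm u}\|_2/(m\hat\beta)^{1/2}<1$. Then every solution of \eqref{eq:obs} satisfies
\[
\limsup_{t\to\infty}|z-z^\star|\le\frac{2C^2}{1-r}\,\frac v\beta .
\]
For $\hat\beta=\|E_{\rm u}\|_2^2/m$, the error need not tend to zero even when $v=0$.
\end{theorem}
\begin{proof}
Lemma \ref{le:upper} gives $\beta\le\lambda(\beta)\le\|E_{\rm u}\|_2^2/a<2\hat\beta$. Let $N^2=|\tilde z|^2+|\varepsilon|^2$ and $Q=m|\tilde x|^2+\hat\beta|\varepsilon|^2$. We have $\dot\nu_{\rm u}=E_{\rm u}\tilde x$ and $2\|E_{\rm u}\|_2|\tilde x||\varepsilon|\le rQ$. Therefore
\begin{equation}\label{eq:two}
\frac d{dt}\frac{N^2}2\le-(1-r)Q+vN,\qquad \frac d{dt}|\varepsilon|^2\le-\beta|\varepsilon|^2+rQ .
\end{equation}
Fix $t_0<t$, and put $J=\int_{t_0}^te^{-\beta(t-s)}Q\,ds$ and $M=\max_{[t_0,t]}N$. Integrating \eqref{eq:two} with the weight $e^{-\beta(t-s)}$ gives
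\begin{equation}\label{eq:J}
(1-r)J\le\frac{vM}\beta+\frac{M^2-N(t)^2}2,\qquad |\varepsilon(t)|^2\le e^{-\beta(t-t_0)}|\varepsilon(t_0)|^2+rJ .
\end{equation}

Next we bound the effect of $\varepsilon$ on $\tilde z$. For a unit vector $\zeta$, let $\psi(s)=\Phi(t,s)^T\zeta$, with primal part $\psi_x$. Then $\frac d{ds}|\psi|^2\ge2m|\psi_x|^2$ and $|\psi(s)|\le Ce^{-\beta(t-s)}$. Integration by parts yields
\[
2m\int_{t_0}^te^{\beta(t-s)}|\psi_x|^2\,ds\le1+C^2\le2C^2 .
\]
By the Cauchy--Schwarz inequality, $|\int_{t_0}^t\psi_x\cdot E_{\rm u}^T\varepsilon\,ds|\le Cr\sqrt J$. Combining variation of constants with the second inequality of \eqref{eq:J} and $C^2r^2+r\le2C^2r$, we find
\begin{equation}\label{eq:N}
N(t)\le Ce^{-\beta(t-t_0)/2}N(t_0)+Cv/\beta+C\sqrt{2rJ}.
\end{equation}

At times when $N(t)=M$, \eqref{eq:J} and \eqref{eq:N} bound $M$ by a constant plus a constant multiple of $\sqrt M$. Hence $N$ is bounded. Let $N_\infty=\limsup N$. Send $t\to\infty$ along a sequence on which $N(t)\to N_\infty$, and then send $t_0\to\infty$. This gives
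\[
N_\infty\le\frac{Cv}\beta+\Big(\frac{2C^2rv}{(1-r)\beta}N_\infty\Big)^{1/2}\le\frac{Cv}\beta+\frac{C^2rv}{(1-r)\beta}+\frac{N_\infty}2 .
\]
The stated bound follows because $C\ge1$.

For sharpness, take $x,\nu\in\mathbb C\simeq\R^2$, $g=m|x|^2/2$, $E=E_{\rm u}=\sigma I$ and $q=0$. The observer $\dot{\hat\nu}=(-\hat\beta+i\sigma)(\hat\nu-\nu)$ is unbiased and contracts at rate $\hat\beta$. For $\hat\beta=\sigma^2/m$, the closed loop has the periodic solution $\nu=e^{i\sigma t}$, $x=i\nu$, $\varepsilon=-mx/\sigma$.
\end{proof}

\section{A soft-max example}\label{sec:ex}
We now show that the non-Euclidean norm of Lemma \ref{le:norm} cannot be replaced by a better choice of the matrix $\Theta$ in a metric $|\Theta z|$ of the kind used in \cite{NVTS,CJB,DCGRB,GDB}.

We use Kashin's theorem \cite{Kashin} in the form given in \cite[Lecture 4]{Ball}. There is an absolute constant $c_0>0$ such that, for every $p$, some orthogonal $p\times p$ matrix $O$ satisfies $\|\nu\|_1+\|O\nu\|_1\ge c_0\sqrt p\,|\nu|$ for all $\nu\in\R^p$. Let $n=2p$, $m=1/n$ and $0<\sigma<m/2$, and set
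\begin{equation}\label{eq:soft}
g(x)=\frac m2|x|^2+\log\Big(1+\sum_{j=1}^ne^{x_j}\Big),\qquad E=\sigma B^T,\qquad B=\frac1{\sqrt2}\begin{bmatrix}I\\O\end{bmatrix}.
\end{equation}

\begin{theorem}\label{th:gap}
For \eqref{eq:soft}, the optimal rate satisfies $\beta^\star\ge c_0^2\,p\,\sigma^2/4$. In every norm $|\Theta z|$ with a constant invertible $\Theta$, the rate is at most $16\sigma^2$.
\end{theorem}
\begin{proof}
The Hessian is $mI+\mathrm{diag}(\pi)-\pi\pi^T$, where $\pi_j=e^{x_j}/(1+\sum_le^{x_l})$. Hence $y^THy\le2\|y\|_\infty^2$ for all $H\in\cH$. Choosing $y=\mathrm{sign}(u)$ in $(u\cdot y)^2\le(u^TH^{-1}u)(y^THy)$ gives $u^TH^{-1}u\ge\|u\|_1^2/2$. With $u=E^T\nu$, this shows that $\lambda_0\ge c_0^2p\sigma^2/4$. Since $\lambda_0\sigma^2\le\sigma^4/m<m^3/16$, Theorem \ref{th:exact} gives $\beta^\star=\lambda(\beta^\star)\ge\lambda_0$.

Let $\mathbf e_j$ be the coordinate vectors of $\R^n$. Setting $x_j=0$ and sending the other coordinates to $-\infty$ shows that $H_j=mI+\frac14\mathbf e_j\mathbf e_j^T\in\cH$. Put $h=m+\frac18$, and let $b$ be the smaller root of $b^2-hb+\sigma^2=0$. It is real, and $b\le2\sigma^2/h\le16\sigma^2$. The matrix
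\[
T=\begin{bmatrix}-(b/\sigma)B\\I\end{bmatrix}
\]
satisfies $A_{hI}T=-bT$.

The vectors $u_j=B^T\mathbf e_j$ satisfy $|u_j|^2=\frac12$, $\sum_ju_ju_j^T=I$ and $\sum_j\mathbf e_ju_j^T=B$. For $z_j=Tu_j$ we thus have $(A_{H_j}-A_{mI})z_j=\frac b{8\sigma}(\mathbf e_j,0)$. Summing over $j$,
\[
\sum_jz_jz_j^T=TT^T,\qquad \sum_jA_{H_j}z_jz_j^T=A_{hI}TT^T=-b\,TT^T .
\]
Contraction at rate $\beta$ in the norm $|\Theta z|$ implies $z_j^T\Theta^T\Theta A_{H_j}z_j\le-\beta|\Theta z_j|^2$ for each $j$. The sum of these inequalities is $-b\,\|\Theta T\|_F^2\le-\beta\|\Theta T\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Hence $\beta\le b$.
\end{proof}

In this example $L$ is of order one. The optimal rate is therefore of order $\sigma^2/m$, while constant quadratic metrics certify at most the order $\sigma^2/L$. The gain is of the order of the condition number $L/m$.

\section{Concluding remarks}
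Strict contraction of the PD dynamics is decided by the dual curvature of the convex hull of the Hessians. Below an explicit dual gain, this quantity gives the optimal rate of each problem exactly.

Some questions remain open. Outside the range of Theorem \ref{th:exact}, our criterion is sharp over the class of problems with given $m$, $\sigma$ and $\ell$, but we do not determine the optimal rate of each individual problem. The contracting norm is defined by a supremum, although the Euclidean bounds above never require evaluating it. Finally, Theorem \ref{th:obs} covers estimated dual variables only. Sharp thresholds for estimated primal variables, and for the layered architectures of \cite{NVTS}, are left for future work.

\end{document}
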